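\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\cE{{\mathcal E}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\ff{\varphi}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hel}{Hel}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The cost of the greedy step in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a convex function with modulus of smoothness of order $u^q$, greedy algorithms find an $m$-term approximate minimizer with error of order $m^{1-q}$. Each greedy step inspects the whole dictionary, so a dictionary of $N$ elements costs about $mN$ evaluations of the function. We determine how many evaluations are really needed. For $m\le n$ and $m\le c(q)N$, the optimal error of a randomized algorithm that makes $n$ evaluations and returns $m$ terms is of order
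$$
\min\{1,\ m^{1-q}(1+N/n)^{q/2}\},
$$
with no logarithmic factors. The upper bound is attained by a greedy-type algorithm in every Banach space and for every dictionary. In particular, all $m$ steps together need only the evaluations of one step. Without a restriction on sparsity, accuracy $\e\ge N^{1-q}$ costs $(N^q\e^{-2})^{1/(3q-2)}$ evaluations, which is $\sqrt{N/\e}$ for $q=2$.
\end{abstract}

\section{Introduction}

This paper is about the amount of information needed to solve a convex optimization problem sparsely. A convex function $E$ on a real Banach space $X$ is to be approximately minimized by a linear combination of a few elements of a given system. Temlyakov \cite{T} showed that greedy algorithms do this with a number of terms that depends neither on the dimension of $X$ nor on the system. He also singled out the search for the next element as the hard part of these algorithms. We find the exact order of the cost of this search.

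We recall the setting of \cite{T} for finite systems. A dictionary is a set $\D=\{g_1,\dots,g_N\}\subset X$ with $\|g_i\|\le1$ and $\D=-\D$. We do not need it to span $X$. Its convex hull is $A_1(\D)$, and $\Sigma_m(\D)$ is the set of linear combinations of at most $m$ of its elements. For a Fr\'echet differentiable convex function $E$ put $D:=\{x:E(x)\le E(0)\}$ and
$$
\rho(E,u):=\frac12\sup_{x\in D,\ \|y\|=1}\bigl(E(x+uy)+E(x-uy)-2E(x)\bigr).
$$
Throughout, $1<q\le2$ and $p:=q/(q-1)$. If $\rho(E,u)\le\gamma u^q$, then (\cite{T}, Lemma 1.1)
\begin{equation}\label{smooth}
0\le E(x+y)-E(x)-\<E'(x),y\>\le2\gamma\|y\|^q,\qquad x\in D,\quad y\in X.
\end{equation}
Indeed, it suffices to apply convexity at $x$ in the directions $y$ and $-y$.

The Chebyshev algorithm WCGA(co) and the free relaxation algorithm WGAFR(co) of \cite{T} start from $G_0=0$ and select elements as follows.

{\bf Gradient greedy step with weakness $t\in(0,1]$.} Take $\ff_m\in\D$ with
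\begin{equation}\label{step}
\<-E'(G_{m-1}),\ff_m\>\ge t\max_{g\in\D}\<-E'(G_{m-1}),g\>.
\end{equation}

The approximant $G_m$ then minimizes $E$ on the span of $\ff_1,\dots,\ff_m$ or, respectively, on the span of $G_{m-1}$ and $\ff_m$.

\begin{Theorem}[\cite{T}]\label{TT}
Suppose that $D$ is bounded and $\rho(E,u)\le\gamma u^q$. Let $f\in D$ satisfy $E(f)\le\inf E+\e$ and $f/A\in A_1(\D)$, $A\ge1$. Then for both algorithms
$$
E(G_m)-\inf E\le\max\bigl(2\e,\ C(E,q,\gamma)A^qt^{-q}m^{1-q}\bigr).
$$
\end{Theorem}

By an {\it evaluation} we mean the computation of one value $E(x)$ or of one directional derivative $\<E'(x),y\>$. A scan of the dictionary in (\ref{step}) takes of order $N$ evaluations, so Theorem \ref{TT} uses of order $mN$ of them. Our first result shows that of order $N$ evaluations suffice for the whole run when $m\le N$, and that a nontrivial bound survives with far fewer.

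\begin{Theorem}\label{Tup}
Let $\D$ be a dictionary of $N$ elements in a Banach space $X$, let $\gamma>0$, and let $n\ge3m$. There is a randomized algorithm that uses at most $n$ values of $E$ and returns $G_m\in\Sigma_m(\D)$ with the following property. If $\rho(E,u)\le\gamma u^q$, then for all $A\ge1$ and all $f$ with $f/A\in A_1(\D)$
\begin{equation}\label{up}
\EE\,E(G_m)-E(f)\le C\gamma A^qm^{1-q}\Bigl(1+\frac Nn\Bigr)^{q/2},
\end{equation}
where $C$ is an absolute constant.
\end{Theorem}

The algorithm, defined in Section 2, adds one element per iteration. It uses neither $A$ nor the norm of $X$, and $D$ may be unbounded. Comparison with Theorem \ref{TT} shows that a total of $n\le N$ evaluations has the effect of the weakness $t\asymp\sqrt{n/N}$ at every step, however many steps share these evaluations.

Our second result is that no algorithm does better. Let $\cE_q(X,\D)$ be the class of differentiable convex functions on $X$ that have bounded sublevel sets, attain their minimum over $X$ at a point of $A_1(\D)$, and satisfy
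\begin{equation}\label{class}
E(x+y)+E(x-y)-2E(x)\le2\|y\|^q,\qquad x,y\in X.
\end{equation}
An {\it $(m,n)$-algorithm} makes at most $n$ evaluations and returns an element $G\in\Sigma_m(\D)$, whatever answers it receives. It knows $X$ and $\D$ and gets exact real answers. Its queries and its output are arbitrary Borel functions of the previous answers and of a random seed. For even $N$ define
$$
e_q(m,n,N):=\sup_{X,\ |\D|=N}\ \inf_{(m,n)\text{-algorithms}}\ \sup_{E\in\cE_q(X,\D)}\bigl(\EE\,E(G)-\min E\bigr).
$$

\begin{Theorem}\label{Tmain}
There is $c_0=c_0(q)>0$ such that, whenever $\mu:=\min(m,n)\le c_0N$,
\begin{equation}\label{main}
e_q(m,n,N)\asymp\min\Bigl\{1,\ \mu^{1-q}\Bigl(1+\frac Nn\Bigr)^{q/2}\Bigr\}
\end{equation}
with constants depending only on $q$. The lower bound holds for $X=\ell_1^d$, $\D=\{\pm e_i\}_{i=1}^d$, $N=2d$.
\end{Theorem}

Thus the accuracy $m^{1-q}$ is reached with $m$ terms precisely when $n$ is at least of order $N$. Below that level evaluations can be traded for terms. For $q=2$ and $m\le n\le c_0N$ the optimal error is of order $\min\{1,N/(mn)\}$. Taking $m=N$ removes the restriction on sparsity.

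\begin{Corollary}\label{Cor}
For $N^{1-q}\le\e\le c(q)$ the least $n$ with $e_q(N,n,N)\le\e$ is of order
$$
N^{\frac q{3q-2}}\,\e^{-\frac2{3q-2}}.
$$
The upper bound holds for all $0<\e\le1$.
\end{Corollary}

The exponent of $N$ is less than one for every $q>1$. We show in Section 4 that this is impossible for deterministic algorithms, and also for algorithms that keep the approximant in $A_1(\D)$.

We compare these results with earlier work in the case $q=2$, $A=\gamma=1$. The function $x\mapsto E(\sum x_ig_i)$ is smooth with respect to the $\ell_1$ norm, but the Euclidean Lipschitz constant $L_2$ of its gradient can be of order $N$. The algorithms of \cite{T}, and those of DeVore and Temlyakov \cite{DT} based on function values, are guaranteed accuracy $\e$ after about $1/\e$ scans of the dictionary. Nesterov's accelerated gradient and coordinate methods \cite{N1}, \cite{N2} use $N/\sqrt\e$ evaluations, up to logarithms.

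The closest upper bounds known to us are due to Dvurechensky, Gasnikov and Gorbunov \cite{DGG}. Their directional derivative methods use $O(\sqrt{NL_2/\e}\,\log N)$ or $O(L_2\e^{-1}\log^2N)$ evaluations and return dense vectors. For a general dictionary the first bound is again $N/\sqrt\e$ up to a logarithm, whereas Corollary \ref{Cor} gives $\sqrt{N/\e}$. Other methods with sublinear cost \cite{WDBS}, \cite{CMYZ} assume that the gradients are sparse or compressible. Bandit methods for finding the largest entry of a single gradient were considered in \cite{RKR}.

Lower bounds for exact function values were recently proved by Kerger \cite{K} and Wu et al.\ \cite{W} for deterministic methods in Euclidean geometry. Dorn et al.\ (\cite{Do}, Table 4) list a lower bound of order $\sqrt{d/\e}$ for $\ell_1$-smooth functions on $\R^d$. As we understand it, that bound is transferred from the Euclidean case and concerns high accuracy, where $n\gtrsim d$. Functions with $L_2\lesssim1$ cannot give the range of Corollary \ref{Cor}, because of the second bound of \cite{DGG}.

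\section{The Sampling Greedy Algorithm}

We replace the step (\ref{step}) by a draw from a probability distribution on $\D$, which is learned over the whole run. The distributions are taken from
$$
\Delta:=\Bigl\{w\in\R^N:\ w_i\ge\frac1{2N},\ \sum_iw_i=1\Bigr\}.
$$
Let $\psi(w):=-2\sum_i\sqrt{w_i}$. For $v,w\in\Delta$ put
$$
B(v,w):=\psi(v)-\psi(w)-\<\nabla\psi(w),v-w\>=\sum_i\frac{(\sqrt{v_i}-\sqrt{w_i})^2}{\sqrt{w_i}},
$$
$$
|v-w|_w:=\sum_i\frac{|v_i-w_i|}{\sqrt{w_i}}.
$$

\begin{Lemma}\label{LB}
For $v,w\in\Delta$ we have
$$
B(v,w)\le|v-w|_w\le3\sqrt N,\qquad |v-w|_w\le4\bigl(\sqrt N\,B(v,w)\bigr)^{1/2}.
$$
\end{Lemma}
\begin{proof}
The first inequality holds term by term. The second follows from $\sum v_i/\sqrt{w_i}\le\sqrt{2N}$ and $\sum\sqrt{w_i}\le\sqrt N$. For $a,b>0$ we have $|a^2-b^2|/b\le2|a-b|+(a-b)^2/b$. Writing $B:=B(v,w)$ and using the Cauchy--Schwarz inequality, we get
$$
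|v-w|_w\le2\Bigl(B\sum_i\sqrt{w_i}\Bigr)^{1/2}+B\le(2+\sqrt3)(\sqrt N\,B)^{1/2}.\qedhere
$$
\end{proof}

{\bf Search procedure.} Let $w^1$ be the uniform distribution. In round $j=1,2,\dots$ a functional $L_j\in X^*$ is given. It may depend on everything that happened before this round.

(1) Draw independent uniform signs $\xi^j_1,\dots,\xi^j_N$ and form the probe
$$
y_j:=\sum_i\xi^j_i\sqrt{w^j_i}\,g_i.
$$

(2) Obtain a number $s_j$ with $|s_j-L_j(y_j)|\le\delta'$. Put
$$
z^j_i:=s_j\xi^j_i\big/\sqrt{w^j_i},\qquad\beta_j:=(s_1^2+\dots+s_j^2)^{1/2}.
$$

(3) Let $w^{j+1}$ maximize $\<z^j,v\>-\beta_jB(v,w^j)$ over $v\in\Delta$. If $\beta_j=0$, put $w^{j+1}:=w^j$.

Denote
$$
\bar g_j:=\sum_iw^j_ig_i,\qquad\sigma_j^2:=\sum_iw^j_iL_j(g_i)^2.
$$
The number $\sigma_j^2$ is the mean square of $L_j(y_j)$, so it measures the noise in the search. It is also the mean square of $L_j(g)$ for $g$ drawn from $w^j$, so it measures how useful a sampled element is. The weights in the probe are chosen to make these two quantities equal.

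\begin{Lemma}\label{LS}
Let $V:=(\EE\sum_{j=1}^J\sigma_j^2)^{1/2}$. For every fixed $h\in A_1(\D)$
\begin{align}
\EE\sum_{j=1}^JL_j(h-2\bar g_j)&\le22\sqrt N\,V+28\sqrt N\,J\delta',\label{S1}\\
\EE\sum_{j=1}^JL_j(h)&\le23\sqrt{N+J}\,V+28\sqrt N\,J\delta'.\label{S2}
\end{align}
\end{Lemma}
\begin{proof}
Write $h$ as a convex combination $\sum a_ig_i$ and put $v_i:=a_i/2+1/(2N)$. Then $v\in\Delta$. By symmetry $\sum g_i=0$, so $\sum v_ig_i=h/2$.

Rounds with $\beta_j=0$ have $z^j=0$. In the other rounds the optimality condition in (3) gives
\begin{align*}
\<z^j,v-w^{j+1}\>&\le\beta_j\<\nabla\psi(w^{j+1})-\nabla\psi(w^j),v-w^{j+1}\>\\
&=\beta_j\bigl(B(v,w^j)-B(v,w^{j+1})-B(w^{j+1},w^j)\bigr).
\end{align*}
Also $\<z^j,w^{j+1}-w^j\>\le|s_j|\,|w^{j+1}-w^j|_{w^j}$, so by Lemma \ref{LB}
$$
\<z^j,w^{j+1}-w^j\>-\beta_jB(w^{j+1},w^j)\le\sup_{u\ge0}\bigl(4|s_j|N^{1/4}u-\beta_ju^2\bigr)=\frac{4\sqrt N s_j^2}{\beta_j}.
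$$
We add these two inequalities and sum over $j$. The sequence $\beta_j$ does not decrease, $0\le B\le3\sqrt N$, and $s_j^2/\beta_j\le2(\beta_j-\beta_{j-1})$ with $\beta_0:=0$. Summation by parts gives
\begin{equation}\label{regret}
\sum_{j=1}^J\<z^j,v-w^j\>\le3\sqrt N\beta_J+8\sqrt N\beta_J=11\sqrt N\beta_J.
\end{equation}

Condition on the history before round $j$. The mean of $L_j(y_j)\xi_i^j/\sqrt{w_i^j}$ is $L_j(g_i)$. Hence the mean of $\<z^j,v-w^j\>$ differs from $L_j(h/2-\bar g_j)$ by at most $\delta'|v-w^j|_{w^j}\le3\sqrt N\delta'$. The mean of $L_j(y_j)^2$ is $\sigma_j^2$, so $\EE\beta_J\le V+\sqrt J\delta'$. Taking expectations in (\ref{regret}) and multiplying by $2$, we get (\ref{S1}).

Finally, $|L_j(\bar g_j)|\le\sigma_j$ implies $\EE\sum L_j(\bar g_j)\le\sqrt J\,V$. Since $22\sqrt N+2\sqrt J\le23\sqrt{N+J}$, this gives (\ref{S2}).
\end{proof}

{\bf Sampling Greedy Algorithm (SGA(co)).} Fix an integer $\ell\ge1$ and a tolerance $\delta\ge0$. Put $G_0:=0$ and $r_k:=2/(k+1)$. Iteration $k\ge1$ consists of three steps.

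(1) Put $H_k:=(1-r_k)G_{k-1}$ and $F_k:=-E'(H_k)$. Run the rounds $j=(k-1)\ell+1,\dots,k\ell$ of the search procedure with $L_j:=kF_k$, computing each $F_k(y_j)$ with error at most $\delta$.

(2) Draw $\ff_k\in\D$ from the average of the distributions $w^j$ of these $\ell$ rounds.

(3) Compute a number $u_k$ with $|u_k-F_k(\ff_k)|\le\delta$. Put $\theta_k:=(|u_k|-\delta)_+$ and
$$
G_k:=H_k+c_k\ff_k,\qquad c_k:=\sign(u_k)\bigl(\theta_k/(4\gamma)\bigr)^{p-1}.
$$

Clearly $G_k\in\Sigma_k(\D)$. The next lemma holds for every outcome of the random choices.

\begin{Lemma}\label{LD}
Let $\rho(E,u)\le\gamma u^q$ and $\lambda:=\frac14(4\gamma)^{1-p}$. Then all $H_k$ and $G_k$ belong to $D$, and for every $f\in X$
\begin{equation}\label{descent}
\frac{m(m+1)}2\bigl(E(G_m)-E(f)\bigr)\le\sum_{k=1}^mkF_k(f)-\lambda\sum_{k=1}^mk^2\theta_k^p.
\end{equation}
\end{Lemma}
\begin{proof}
The set $D$ is convex and contains $0$, so $G_{k-1}\in D$ implies $H_k\in D$. We have $c_kF_k(\ff_k)\ge|c_k|\theta_k$ and $2\gamma|c_k|^q=|c_k|\theta_k/2$. By (\ref{smooth})
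\begin{equation}\label{decrease}
E(G_k)\le E(H_k)-|c_k|\theta_k/2=E(H_k)-2\lambda\theta_k^p.
\end{equation}
In particular $G_k\in D$. For $x:=(1-r_k)G_{k-1}+r_kf$ convexity gives
\begin{equation}\label{convex}
E(H_k)\le E(x)+F_k(x-H_k)\le(1-r_k)E(G_{k-1})+r_kE(f)+r_kF_k(f).
\end{equation}
Put $a_k:=E(G_k)-E(f)$. Combining (\ref{decrease}) with (\ref{convex}) and multiplying by $k(k+1)/2$, we get
$$
\frac{k(k+1)}2a_k\le\frac{(k-1)k}2a_{k-1}+kF_k(f)-\lambda k^2\theta_k^p.
$$
It remains to sum over $k$.
\end{proof}

\begin{Remark}\label{Rcost}
For any $\delta>0$ an iteration can be carried out with $\ell+2$ values of $E$. Indeed, $\|y_j\|\le\sqrt N$ and $H_k\in D$. By (\ref{smooth}), for $\|y\|\le\sqrt N$ and $\tau>0$ the quotient $(E(H_k)-E(H_k+\tau y))/\tau$ differs from $F_k(y)$ by at most $2\gamma\tau^{q-1}N^{q/2}$.
\end{Remark}

\begin{Theorem}\label{TSGA}
Let $\rho(E,u)\le\gamma u^q$, $A>0$ and $f/A\in A_1(\D)$. Then the SGA(co) satisfies, for every $m\ge1$,
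$$
\EE\,E(G_m)-E(f)\le2\gamma(92A)^q\Bigl(1+\frac N{m\ell}\Bigr)^{q/2}m^{1-q}+200A\sqrt N\delta.
$$
\end{Theorem}
\begin{proof}
Put $J:=m\ell$, $t:=(1+N/J)^{-1/2}$ and $Z:=\EE\sum_{k\le m}k^2\theta_k^p$. All random variables here take finitely many values. By step (2), the number $V$ of Lemma \ref{LS} satisfies
$$
V^2=\ell\,\EE\sum_{k=1}^mk^2F_k(\ff_k)^2.
$$
We have $|F_k(\ff_k)|\le\theta_k+2\delta$, $\sum_{k\le m}k^2\le m^3$ and $p\ge2$. The Minkowski and H\"older inequalities give
\begin{equation}\label{V}
V\le\sqrt\ell\,\bigl(m^{3/2-3/p}Z^{1/p}+2\delta m^{3/2}\bigr).
\end{equation}
Apply (\ref{S2}) with $h=f/A$ and $\delta'=m\delta$, and multiply by $A/\ell$. Since $\sqrt{N+J}=\sqrt{m\ell}/t$ and $1/t\le\sqrt{2N}$, we obtain
\begin{equation}\label{M}
\EE\sum_{k=1}^mkF_k(f)\le MZ^{1/p}+100A\sqrt Nm^2\delta,\qquad M:=23At^{-1}m^{2-3/p}.
\end{equation}
By Young's inequality
$$
MZ^{1/p}-\lambda Z\le M^q\lambda^{1-q}=\gamma(4M)^q=\gamma(92A/t)^qm^{3-q}.
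$$
Now take expectations in (\ref{descent}) and divide by $m(m+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tup} and of the upper bound in (\ref{main})]
For $n\ge3m$ take $\ell:=\lfloor n/m\rfloor-2$ and $\delta:=\gamma m^{1-q}N^{-1/2}$. Then $m(\ell+2)\le n$ and $m\ell\ge n/4$. Thus (\ref{up}) follows from Remark \ref{Rcost} and Theorem \ref{TSGA}.

For arbitrary $m$ and $n\ge3$ we use (\ref{up}) with $\min(m,\lfloor n/3\rfloor)\ge\mu/5$ in place of $m$. The output $G=0$ has error at most $2$ on $\cE_q(X,\D)$, by (\ref{smooth}) applied at a minimizer. This gives the other term of the minimum in (\ref{main}) and covers $n\le2$.
\end{proof}

\begin{Remark}
The definition of $G_k$ was used only through (\ref{decrease}). Hence Theorem \ref{TSGA} remains true if $G_k$ minimizes $E$ on the line $H_k+\R\ff_k$, on the span of $G_{k-1}$ and $\ff_k$, or on the span of $\ff_1,\dots,\ff_k$.
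\end{Remark}

If sparsity is not required, a small change extends the rate $N^{q/2}n^{1-3q/2}$ beyond $n=N$.

\begin{Theorem}\label{Tacc}
Suppose that (\ref{smooth}) holds for all $x\in X$, and let $A>0$. Run the SGA(co) with $\ell=1$ and with
$$
H_k:=(1-r_k)G_{k-1}+2Ar_k\bar g_k.
$$
Then for every $m\ge1$ and every $f$ with $f/A\in A_1(\D)$
$$
\EE\,E(G_m)-E(f)\le2\gamma(88A)^qN^{q/2}m^{1-3q/2}+200A\sqrt N\delta.
$$
For any $\delta>0$ this takes $3m$ values of $E$.
\end{Theorem}
\begin{proof}
The element $\bar g_k$ is known before round $k$, so Lemma \ref{LS} applies. In (\ref{convex}) we now have $x-H_k=r_k(f-2A\bar g_k)$. Therefore (\ref{descent}) holds with $F_k(f-2A\bar g_k)$ in place of $F_k(f)$. By (\ref{S1}) and (\ref{V}), so does (\ref{M}), with $M=22A\sqrt{N/m}\,m^{2-3/p}$. The proof ends as before.
\end{proof}

\section{Linear measurements. Bounded noise}

We show here that much fewer than $d/\kappa^2$ linear measurements cannot locate spikes of height $\kappa$ in a vector of $\R^d$ whose other coordinates are bounded noise. The measurements are exact and adaptive. The noise has to be bounded because the vector will serve as a gradient, and Gaussian noise would cost a logarithm in (\ref{main}). The Euclidean norm is denoted by $|\cdot|$.

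\begin{Definition}
A scheme of length $r$, $1\le r<d$, is a sequence of Borel maps $v_t:\R^{t-1}\to\R^d$, $t\le r$, such that for each $z\in\R^r$ the vectors $v_t(z_1,\dots,z_{t-1})$ are orthonormal. The matrix with these rows is $P_z$. For $b\in\R^d$ the outcome $z=z(b)$ is defined by $z_t=\<v_t(z_1,\dots,z_{t-1}),b\>$.
\end{Definition}

We take $b=Y-Y'$ with independent $Y$ and $Y'$, and study the pair
$$
T:=(P_{z(b)}Y,\ P_{z(b)}Y')\in\R^{2r}.
$$
The difference of its components is $z(b)$. For a fixed matrix $P$ with orthonormal rows, let $h_{Y,P}(y)$ be the integral of the density of $Y$ over $\{x:Px=y\}$. This is the density of $PY$.

\begin{Lemma}\label{Ldens}
If $Y$ and $Y'$ are independent and have densities, then $T$ has the density
$$
(y,y')\mapsto h_{Y,P}(y)\,h_{Y',P}(y'),\qquad P=P_{y-y'}.
$$
\end{Lemma}
\begin{proof}
Complete the rows of $P_z$ to an orthonormal basis $v_1,\dots,v_d$ that is a Borel function of $z\in\R^r$. Consider the map $(x,x')\mapsto(\<v_t,x\>,\<v_t,x'\>)_{t\le d}$, with the basis taken at $z(x-x')$. It is a composition of $r+1$ maps. The $t$th of them keeps the first $t-1$ pairs of coordinates and applies to the other coordinates an orthogonal transformation depending only on these pairs. By Fubini's theorem the composition is a measure preserving bijection of $\R^{2d}$. Its inverse sends $(y_t,y'_t)_{t\le d}$ to $(\sum y_tv_t,\sum y'_tv_t)$, with the basis taken at $(y_t-y'_t)_{t\le r}$. Substitute this into the density of $(Y,Y')$ and integrate over the last $d-r$ pairs.
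\end{proof}

We use a theorem of Ball \cite{B}: a section of the cube $[-\frac12,\frac12]^d$ by a linear subspace of codimension $r$ has volume at most $2^{r/2}$. By the Brunn--Minkowski inequality the same holds for affine subspaces.

\begin{Lemma}\label{Lcube}
Let $W$ have independent coordinates, each uniform on $[-1,1]$ or on $[-\frac12,\frac12]$. For every $r\times d$ matrix $P$ with orthonormal rows
$$
h_{W,P}(y)\le2^{r/2},\qquad h_{W,P}(y)\le2^{5r}e^{-|y|^2/4}.
$$
\end{Lemma}
\begin{proof}
The law of $W$ is a mixture of uniform distributions on unit cubes, which gives the first bound. The function $h:=h_{W,P}$ is even and, by the Brunn--Minkowski inequality, log-concave. Hence
$$
h\bigl((y+w)/2\bigr)\ge\sqrt{h(y)h(w)}\ge2^{-r/4}\sqrt{h(y)}\,h(w).
$$
Integrating over $\{w:\<w,y\>\ge0\}$ and using Hoeffding's inequality, we get
$$
\tfrac12\,2^{-r/4}\sqrt{h(y)}\le2^r\,\PP\bigl(\<PW,y\>\ge|y|^2/2\bigr)\le2^re^{-|y|^2/8}.
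$$
The second bound follows.
\end{proof}

We now define the random vector $b$. Fix an integer $\kappa\ge3$ and $s\in\{-1,0,1\}^d$. Let $U,U'$ be uniform on $[0,1]^d$. Let $(\alpha_i,\alpha_i')$ equal $(\kappa,0)$ if $s_i=1$, equal $(0,\kappa)$ if $s_i=-1$, and be uniform on $\{0,1\}^2$ if $s_i=0$. All these are independent. Put
\begin{equation}\label{b}
Y:=\alpha+U,\qquad Y':=\alpha'+U',\qquad b:=Y-Y'.
\end{equation}
For fixed $s$ the vectors $Y,Y'$ are independent, $\EE b=\kappa s$, and
\begin{equation}\label{bb}
\|b-\kappa s\|_\infty\le2,\qquad|b_i-\kappa s_i|\le1\quad\text{if }s_i\ne0.
\end{equation}
For $s_i=0$ let $I_i(s)$ be the mutual information of $(\alpha_i,\alpha'_i)$ and $T$, with natural logarithms. We write $\KL$ for relative entropy and $\TV$ for total variation distance.

\begin{Lemma}\label{Linfo}
For every scheme of length $r$ and every fixed $s$
$$
\EE\,|P_{z(b)}(b-\kappa s)|\le13\sqrt r,\qquad\sum_{i:\,s_i=0}I_i(s)\le15r.
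$$
\end{Lemma}
\begin{proof}
Let $a:=\EE Y$, $a':=\EE Y'$ and
$$
R(y,y'):=|y-P_{y-y'}a|^2+|y'-P_{y-y'}a'|^2.
$$
Apply Lemma \ref{Ldens} to independent Gaussian vectors with means $a,a'$ and covariance four times the identity. It shows that $\Gamma:=(8\pi)^{-r}e^{-R/8}$ is a probability density on $\R^{2r}$. The vectors $Y-a$ and $Y'-a'$ satisfy the assumption of Lemma \ref{Lcube}, so the density $Q$ of $T$ is at most $2^{10r}e^{-R/4}$. Thus
$$
\EE e^{R(T)/8}\le2^{10r}\int e^{-R/8}=(2^{13}\pi)^r,
$$
and Jensen's inequality gives $\EE R(T)\le82r$. Since $|P_{z(b)}(b-\kappa s)|^2\le2R(T)$, the first claim follows.

By Lemmas \ref{Ldens} and \ref{Lcube}, the conditional density $Q^{\alpha,\alpha'}$ of $T$ given $(\alpha,\alpha')$ is at most $2^r$. The mutual information of $(\alpha,\alpha')$ and $T$ is therefore
$$
\EE\KL(Q^{\alpha,\alpha'}\|Q)\le\EE\KL(Q^{\alpha,\alpha'}\|\Gamma)\le\EE\ln\frac{2^r}{\Gamma(T)}\le r\ln(16\pi)+\frac{82r}8\le15r.
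$$
The pairs $(\alpha_i,\alpha_i')$ are independent, so this quantity is at least $\sum I_i(s)$.
\end{proof}

Lemma \ref{Linfo} says that a change of size one in a typical coordinate is hard to see. The next lemma passes to changes of size $\kappa$.

\begin{Lemma}\label{Lspike}
Let $s_i=0$, and let $Q,Q^+,Q^-$ be the densities of $T$ for $s$, $s+e_i$ and $s-e_i$. Then
$$
\TV\bigl(Q,\tfrac12(Q^++Q^-)\bigr)\le5\kappa\sqrt{I_i(s)}.
$$
\end{Lemma}
\begin{proof}
Let $Q_{u,v}$ be the density of $T$ when $(\alpha_i,\alpha'_i)$ is replaced by a fixed pair of integers $(u,v)$. Then $Q^+=Q_{\kappa,0}$, $Q^-=Q_{0,\kappa}$, and $Q$ is the average of $Q_{u,v}$ over $u,v\in\{0,1\}$. Let $Y_0,Y_0'$ be the vectors (\ref{b}) for the pair $(0,0)$. By Lemma \ref{Ldens}
$$
Q_{u,v}(y,y')=h_{Y_0,P}(y-uPe_i)\,h_{Y_0',P}(y'-vPe_i),\qquad P=P_{y-y'}.
$$
The map $\Phi(y,y'):=(y-P_{y-y'}e_i,\ y'-P_{y-y'}e_i)$ preserves $y-y'$ and Lebesgue measure. The last formula gives
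\begin{equation}\label{cut}
Q_{\kappa,0}Q_{0,\kappa}=Q_{0,0}Q_{\kappa,\kappa},\qquad Q_{u+1,u+1}=Q_{u,u}\circ\Phi.
\end{equation}

Let $\Hel(Q_1,Q_2):=\|\sqrt{Q_1}-\sqrt{Q_2}\|_{L_2}$. Recall that $\TV\le\Hel\le\sqrt{\KL}$. Since
$$
I:=I_i(s)=\frac14\sum_{u,v\in\{0,1\}}\KL(Q_{u,v}\|Q),
$$
we have $\Hel(Q_{0,0},Q)\le2\sqrt I$ and $\Hel(Q_{1,1},Q)\le2\sqrt I$. By the second identity in (\ref{cut}), $\Hel(Q_{u,u},Q_{u+1,u+1})$ does not depend on $u$. Hence
$$
\Hel(Q_{0,0},Q_{\kappa,\kappa})\le\kappa\Hel(Q_{0,0},Q_{1,1})\le4\kappa\sqrt I.
$$
By the first identity in (\ref{cut}),
$$
\tfrac12(Q^++Q^-)\ge\sqrt{Q_{0,0}Q_{\kappa,\kappa}}\ge\min(Q_{0,0},Q_{\kappa,\kappa}).
$$
Therefore $\TV(Q_{0,0},\frac12(Q^++Q^-))\le\TV(Q_{0,0},Q_{\kappa,\kappa})\le4\kappa\sqrt I$. Adding $\TV(Q,Q_{0,0})\le2\sqrt I$ completes the proof.
\end{proof}

\begin{Theorem}\label{Tspike}
Let the $s_i$ be independent with $\PP(s_i=1)=\PP(s_i=-1)=\nu/2$, $\nu\le1/2$, and let $b$ be given by (\ref{b}). Let $\Lambda$ be a set of at most $L$ indices determined by the outcome of a scheme of length $r$. Then
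$$
\EE\,|\Lambda\cap\supp s|\le2\nu\bigl(L+20\kappa\sqrt{rd}\bigr).
$$
\end{Theorem}
\begin{proof}
Let $\omega(s)$ be the probability of $s$. If $s_i=0$, then $\omega(s\pm e_i)\le\nu\,\omega(s)$. By Lemma \ref{Lspike}
$$
\PP(i\in\Lambda,\ s_i\ne0)\le2\nu\sum_{s:\,s_i=0}\omega(s)\Bigl(\PP(i\in\Lambda\mid s)+5\kappa\sqrt{I_i(s)}\Bigr).
$$
Now sum over $i$. For each $s$ we have $\sum_i\PP(i\in\Lambda\mid s)\le L$, and $\sum_{i:s_i=0}\sqrt{I_i(s)}\le\sqrt{15rd}$ by Lemma \ref{Linfo}.
\end{proof}

\section{Lower bounds}

In this section $X=\ell_1^d$, $\D=\{\pm e_i\}$, $N=2d$ and $\cE_q:=\cE_q(X,\D)$. We start with an observation on smoothness. For real $a,c$ we have $|a+c|^q+|a-c|^q\le2|a|^q+2|c|^q$. Let $\phi$ be the $q$th power of the $\ell_q$ distance to a nonempty closed convex set. Comparing $x\pm y$ with the point of the set nearest to $x$, we get
\begin{equation}\label{dist}
\phi(x+y)+\phi(x-y)-2\phi(x)\le2\|y\|_q^q.
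\end{equation}
The function $\phi$ is convex, so (\ref{dist}) also shows that it is differentiable.

\begin{proof}[Proof of the lower bound in Theorem \ref{Tmain}]
Put $K:=2500$ and $\eta:=100^{-p}/1200$. Choose $c_0>0$ so small that
\begin{equation}\label{c0}
\eta(2c_0)^{-1/2}\ge K,\qquad16(2\cdot10^6c_0+35\eta)\le100^{-p}.
\end{equation}
In particular $c_0<1/32$.

Suppose first that $n>c_0N$. Then $\mu=m\le d/2$ and $1+N/n\le1+1/c_0$. Let $f:=(2m)^{-1}\sum_{i\le2m}e_i$. The function $\|x-f\|_q^q$ belongs to $\cE_q$ and is at least $m(2m)^{-q}$ on $\Sigma_m(\D)$. This gives the required bound.

Now let $n\le c_0N$. Put
$$
\kappa:=\lfloor\eta\sqrt{d/n}\rfloor,\qquad k:=\lceil\mu(K/\kappa)^p\rceil,\qquad\nu:=8k/d,\qquad\tau:=k^{-1/p}.
$$
Then $\kappa\ge K$, $k\le\mu\le n\le2c_0d$ and $\nu\le1/2$. Take $s$ and $b$ as in Theorem \ref{Tspike}, put $S:=\supp s$, and define
$$
E_b(x):=\frac15\bigl(\|x\|_q-\tau\bigr)_+^q+\frac15\Bigl(\tau-\frac{\tau\<b,x\>}{\kappa-1}\Bigr)_+^q.
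$$
By (\ref{bb}), $\tau|\<b,y\>|/(\kappa-1)\le2\|y\|_1$. Inequality (\ref{dist}), applied to a ball and to a half-line, shows that $E_b$ satisfies (\ref{class}). Its sublevel sets are bounded.

If $|S|\ge k$, take $S'\subset S$ of size $k$ and put $f:=k^{-1}\sum_{i\in S'}s_ie_i\in A_1(\D)$. Then $\|f\|_q=\tau$ and $\<b,f\>\ge\kappa-1$, so $E_b(f)=0$. Since $\EE|S|=8k$, Chebyshev's inequality gives $\PP(|S|<k)\le8/49$. Thus
\begin{equation}\label{inclass}
\PP(E_b\in\cE_q,\ \min E_b=0)\ge5/6.
\end{equation}

Take an $(m,n)$-algorithm and fix its seed. Let $G$ be its output on $E_b$. Put $x:=G/\|G\|_q$, or $x:=0$ if $G=0$. Write $x=x'+x''$, where $x'$ keeps the $\mu$ coordinates of largest modulus. Then $\|x'\|_1\le\mu^{1/p}$. If $\mu=m$, then $x''=0$. Otherwise $\mu=n$, $\|x''\|_\infty\le n^{-1/q}$ and $|x''|^2\le n^{1-2/q}$. In both cases
\begin{equation}\label{tail}
\sqrt n\,|x''|\le\mu^{1/p}.
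\end{equation}

An evaluation of $E_b$ is determined by at most two inner products with $b$: one with the query point and one with the direction. We append the measurement $\<b,x''\>$, orthonormalize the measurement vectors as they appear, and pad with further orthonormal vectors. This gives a scheme of length $r=3n<d$ such that $G$ is determined by $z(b)$ and $x''$ lies in the row space of $P_{z(b)}$. By (\ref{bb}), (\ref{tail}) and Lemma \ref{Linfo}
\begin{equation}\label{noise}
\EE|\<b-\kappa s,x\>|\le(2+13\sqrt3)\mu^{1/p}\le25\mu^{1/p}\le0.01\,\kappa k^{1/p}.
\end{equation}

The set $\Lambda:=\{i:|x_i|>10^{-3}k^{-1/q}\}$ has at most $10^6k$ elements. By Theorem \ref{Tspike} and (\ref{c0})
$$
\EE|\Lambda\cap S|\le16k\Bigl(\frac{10^6k}d+20\kappa\sqrt{\frac{3n}d}\Bigr)\le100^{-p}k.
$$
H\"older's inequality gives $|\<s,x\>|\le|\Lambda\cap S|^{1/p}+10^{-3}k^{-1/q}|S|$. Hence
\begin{equation}\label{signal}
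\EE|\<s,x\>|\le0.018\,k^{1/p}.
\end{equation}
By (\ref{noise}), (\ref{signal}) and Markov's inequality
\begin{equation}\label{markov}
\PP\bigl(\<b,x\>>\kappa k^{1/p}/5\bigr)\le1/6.
\end{equation}

Suppose that $E_b(G)<k^{1-q}/20$. As $k^{1-q}/20\le(\tau/2)^q/5$, this implies
\begin{equation}\label{success}
\|G\|_q<3\tau/2,\qquad\<b,G\>>(\kappa-1)/2.
\end{equation}
Then $\<b,x\>>(\kappa-1)/(3\tau)\ge\kappa k^{1/p}/5$. By (\ref{inclass}) and (\ref{markov}), with probability at least $2/3$ the function $E_b$ belongs to $\cE_q$ and the error is at least $k^{1-q}/20$. This holds for every seed. Therefore there is a function in $\cE_q$ on which the expected error is at least
$$
\frac{k^{1-q}}{30}\ge\frac1{60}\min\bigl\{1,\ \mu^{1-q}(\kappa/K)^q\bigr\}.
$$
Since $\kappa\ge\frac\eta2\sqrt{d/n}$ and $n\le N$, the theorem is proved.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
The upper bound is Theorem \ref{Tacc} with small $\delta$. Suppose that $e_q(N,n,N)\le\e$. If $n\le c_0N$, then Theorem \ref{Tmain} gives $\e\gtrsim\min\{1,N^{q/2}n^{1-3q/2}\}$. For small $\e$ this is the required bound on $n$. If $n>c_0N$, the bound holds because $\e\ge N^{1-q}$ implies $(N^q\e^{-2})^{1/(3q-2)}\le N$.
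\end{proof}

The SGA(co) is randomized and allows large coefficients. Both features are necessary for a sublinear cost.

\begin{Proposition}
If $2n+1<d$, every deterministic algorithm with $n$ evaluations has error at least $1/2$ on some function from $\cE_q$.
\end{Proposition}
\begin{proof}
Let $\tilde E_b(x):=\frac12(\|x\|_q-1)_+^q+\frac12(1-\<b,x\>)_+^q$, and run the algorithm on $\tilde E_0$. Choose $b$ with $\|b\|_\infty=1$ orthogonal to all query points, all directions, and the output $G$. The run on $\tilde E_b$ is the same, and $\tilde E_b(G)\ge1/2$. But $\tilde E_b$ satisfies (\ref{class}) and vanishes at an element of $\D$.
\end{proof}

\begin{Proposition}\label{Pbounded}
Let $M\ge1$ and $1\le n\le c_0N/M^2$. Every randomized algorithm with $n$ evaluations whose output lies in $MA_1(\D)$ has expected error at least $1/30$ on some function from $\cE_q$.
\end{Proposition}
\begin{proof}
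Use the functions $E_b$ with $k=1$ and $\kappa$ as before. Now $\kappa\ge13M$, and (\ref{inclass}) and (\ref{signal}) remain valid. By (\ref{bb}), $|\<b-\kappa s,G\>|\le2M$. Hence (\ref{success}) implies $\<s,G\>>3/10$ and so $\<s,x\>>1/5$. By (\ref{signal}) this has probability less than $1/6$. We conclude as in the proof of Theorem \ref{Tmain}.
\end{proof}

\section{Comments}

We do not claim that an individual element $\ff_k$ of the SGA(co) satisfies (\ref{step}). The proofs in \cite{T} use (\ref{step}) only to compare $\ff_k$ with one element $f$, the same at all steps. It is therefore enough to compete with $f$ on average over the run. This is what Lemma \ref{LS} provides, and it is why the cost of the search is paid only once.

In \cite{T} the relaxed algorithm, which stays in $A_1(\D)$, has the same rate as the algorithms with free coefficients. Proposition \ref{Pbounded} separates them when evaluations are counted. For $q=2$ and a fixed small accuracy, any method of the first kind needs at least of order $N$ evaluations, while of order $\sqrt N$ suffice for the second.

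Several tools come from earlier work. The function $\psi$ is the one associated with the minimax bandit strategy of Audibert and Bubeck \cite{AB}. Step sizes like $1/\beta_j$ go back to \cite{ACG}, and probes with random signs to Spall \cite{S}. Paying for the error of a mirror step by the decrease in a descent step is the linear coupling of Allen-Zhu and Orecchia \cite{AO}, which was applied to directional derivatives in \cite{DGG}. The point added here is that the probe and the sampled element share one distribution, so that no Euclidean smoothness and no dense step is needed.

The proof of Lemma \ref{Lspike} adapts the information argument of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{BJKS} for the gap-$\ell_\infty$ communication problem. Communication bounds of this type were applied to adaptive measurements, with logarithmic losses, in \cite{PW} and \cite{NSWZ}. We avoid such losses by Lemma \ref{Linfo}, which shows that an exact real measurement carries on average a bounded amount of information about $(\alpha,\alpha')$. Independent random spikes were used with Gaussian noise in \cite{ACD}.

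Finally, we state the limits of the results. We count evaluations of $E$, not arithmetic operations. Each round of the search also updates $N$ weights and forms a combination of $N$ elements. For $X=\R^d$ with the coordinate dictionary this is comparable, apart from solving one scalar equation, to writing down a query point. Also, Theorem \ref{Tmain} describes the worst case over spaces and dictionaries, which is the generality of \cite{T}. Particular pairs can be much cheaper, as the Euclidean result of \cite{DGG} shows. We do not determine the cost for each individual pair $(X,\D)$.

\end{document}
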